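# Planar and Non-Planar Optimal Designs of Unipolar Diodes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In optimal dopant profiling one tries to raise the current through a semiconductor device by a small modification of a reference design. Hinze and Pinnau [HP02] measure the modification by the change of the doping profile, Burger and Pinnau [BP03] by the change of the total charge density. Burger, Hinze and Pinnau [BHP07] analyze both models for unipolar diodes. Their analysis is one-dimensional, as is natural for a device made of flat layers. But a real diode has a cross-section, and nothing forces the modification to be as flat as the reference. We therefore ask: *is the optimal design of a planar diode planar?*

Either answer is conceivable. Lateral variations are penalized, but the conductivity depends exponentially on the potential, and small patches are known to be able to dominate the current over a barrier [Tu92]. We study the question for the three-dimensional unipolar model with an $L^2$ penalty on the total charge, when the current is to be amplified by a factor $A>1$. The results are as follows.

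- For every planar reference potential in $H^2$, the optimum is unique and planar if $A$ is close to one, and again if $A$ is large. Neither threshold depends on the cross-section (Theorem 3).
- If the reference potential is mirror symmetric and nondecreasing towards the middle of the device, the same holds for every $A>1$ (Theorem 1).
- Suppose that the reference potential is asymptotic to $Bv$, with a fixed $C^1$ shape $v$ and $B\to\infty$. If $v$ dips below both contact values, then for each fixed $A>1$ and large $B$ no optimum on a sufficiently wide cross-section is planar (Theorem 4).
- If instead $v$ has its only minimum at a contact, with nonzero slope, there is a sharp criterion in terms of an explicit ratio $\sigma(A)$ computed from $v$. For large $B$ the optimum is planar on all cross-sections if $\sigma(A)<2$, and non-planar on sufficiently wide ones if $\sigma(A)>2$ (Theorem 5).

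In particular, planarity can be lost and then regained as the target current grows, even for a monotone reference potential.

The closest earlier statement is [BHP07, Theorem 5], on uniqueness of one-dimensional stationary points whose current lies between two thirds of the target and the target. Uniqueness results for the doping penalty are given in [HP07]. We know of no earlier result that decides whether a one-dimensional design is optimal among three-dimensional ones. The idea of certifying global optimality by a condition evaluated at one stationary point is taken from Ahmad Ali, Deckelnick and Hinze [ADH16], who treat semilinear equations and require a small adjoint state. The test used here also applies to arbitrarily large designs. Our tools are classical: the Dirichlet and Thomson principles (cf. [DS84]), the substitution $\varphi\mapsto e^{V/2}\varphi$, and Picone's identity. Related design problems with non-uniform solutions include optimal insulation [BBN17] and wall-to-wall transport by incompressible flows [DT19].

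Section 2 sets up the model. Section 3 gives criteria for and against planarity and evaluates them asymptotically. Section 4 contains examples and lists what remains open.

## 2 Models for Diodes with a Cross-Section

Let $S\subset\mathbb R^2$ be a bounded Lipschitz domain and let $\Omega=(0,1)\times S$, with points $(x,y)$. A function is *planar* if it depends on $x$ only. We write $\langle f\rangle=|S|^{-1}\int_\Omega f$, and $\lesssim$ denotes an inequality up to an absolute constant.

In Slotboom variables the scaled unipolar drift-diffusion model is

$$\lambda^2\Delta V-e^Vu=-C,\qquad \nabla\cdot(e^V\nabla u)=0\qquad\text{in }\Omega. \tag{1}$$

On the contacts $x=0$ and $x=1$ we prescribe $V=V^*$ and positive constants $u_D(0)\ne u_D(1)$. The lateral boundary is insulating, and $V^*\in H^2(0,1)$ is a planar reference potential.

As in [BP03], the design variable is the total charge $-\lambda^2\Delta V$, or equivalently $w=V-V^*$. It ranges over the space $X$ of all $w\in H^1(\Omega)$ with $\Delta w\in L^2(\Omega)$ that vanish on the contacts and satisfy the lateral Neumann condition weakly. By Stampacchia's estimate, $X$ embeds into $L^\infty(\Omega)$. Given $w$, the second equation of (1) determines $u$ and the first determines the doping profile $C$.

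The mean current density is $J=(u_D(1)-u_D(0))K(V)$, with the conductance

$$K(V)=\min\big\{\langle e^V|\nabla\varphi|^2\rangle:\ \varphi\in H^1(\Omega),\ \varphi|_{x=0}=0,\ \varphi|_{x=1}=1\big\}. \tag{2}$$

Let $J^0$ be the reference current and $J^*$ a target with $J^*/J^0>1$. The charge-penalized functional of [BHP07] becomes

$$H_\beta(w)=\tfrac12|J-J^*|^2+\beta E(w),\qquad E(w)=\tfrac12\langle|\Delta w|^2\rangle,$$

and the associated problem with prescribed current is

$$E(w)\to\min_{w\in X}\quad\text{subject to}\quad K(V^*+w)=A\,K(V^*). \tag{3}$$

Both have solutions by the direct method, since $K$ is continuous under bounded a.e. convergence. A minimizer of $H_\beta$ has $J/J^0>1$, by comparison with small positive multiples of $x(1-x)$, and it solves (3) with $A=J/J^0$. We therefore state our results for (3).

**Definition 1.** An amplification $A>1$ is *rigid* if, for every $S$, problem (3) has exactly one solution and this solution is planar. It is *symmetry breaking* if no solution of (3) is planar whenever $S$ contains a sufficiently large disc.

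From (2) we read off

$$e^{\inf z}K(V)\le K(V+z)\le e^{\sup z}K(V),\qquad K(V)\ge\frac1{|S|}\int_S\Big(\int_0^1e^{-V}dx\Big)^{-1}dy, \tag{4}$$

with equality in the last estimate for planar $V$. By continuity, a design whose amplification exceeds $A$ can be scaled down to a feasible design of lower cost.

## 3 Optimization of Planar Diodes

A minimizer of (3) among planar designs will be called a *planar optimum*. A *planar stationary point* is a solution of

$$w''''=P:=m\,e^{-V}\ \text{ in }(0,1),\qquad w=w''=0\ \text{ in }\{0,1\}, \tag{5}$$

where $V=V^*+w$ and $m>0$ is a constant. Its amplification is $K(V)/K(V^*)$. For such a point we put

$$\zeta=-w'',\qquad \mu=m/K(V)^2,\qquad N=\|w'\|_\infty,\qquad L=2+\|V^*_x\|_\infty+N .$$

**Lemma 1.** *For each $A>1$ a planar optimum exists, and every planar optimum is a planar stationary point. At a planar stationary point, $w$ and $\zeta$ are nonnegative and concave, and*

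$$\|\zeta\|_\infty\le4N,\qquad \tfrac1{30}Nx(1-x)\le w\le N,\qquad N\le\max P\lesssim L^3,\qquad K(V)e^{-V}\le eL .$$

*Proof.* A suitable multiple of $x(1-x)$ is feasible, so the direct method gives a planar optimum. The derivative of the constraint does not vanish, and the multiplier rule gives (5) with some $m\in\mathbb R$. If $m\le0$, then $w\le0$, contradicting $A>1$.

The signs and the concavity follow from (5). Since $w'$ has a zero, $N\le\int\zeta\le2N$. By concavity, $N\le\|\zeta\|_\infty\le2\int\zeta\le4N$ and $\zeta\ge Nx(1-x)$. The Green function of $-d^2/dx^2$ is at least $x(1-x)t(1-t)$, which gives the lower bound for $w$. Clearly $w\le N$ and $\|\zeta\|_\infty\le\max P$.

Every point lies in a subinterval of length $1/L$, on which $V$ varies by at most one. The two remaining bounds follow by restricting the integrals in

$$\tfrac12\int_0^1x(1-x)P\,dx=\int_0^1\zeta\,dx\le2N,\qquad \int_0^1K(V)e^{-V}dx=1 \tag{6}$$

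to this subinterval. ∎

### 3.1 Optimization for Finite Parameters

#### A Test for Global Optimality

Although the conductivity is exponential in the design, the conductance has a quadratic majorant that touches it at a given planar potential. This reduces global optimality to two linear inequalities in one variable.

**Proposition 1.** *Let $w$ be a planar stationary point, let $g$ be any primitive of $P$, and put $a=g^2/P$. Suppose that a bounded function $q$ satisfies $a<2q$ a.e. and*

$$\int_0^1q\,\xi'^2\le\int_0^1\xi''^2,\qquad \int_0^1q\,\xi^2\le2\int_0^1\xi'^2\qquad\text{for all }\xi\in H^2\cap H^1_0(0,1). \tag{7}$$

*Then, for every $S$, $w$ is the unique minimizer of $E-\mu K(V^*+\cdot)$ on $X$. In particular, its amplification is rigid.*

*Proof.* Write $K=K(V)$. The minimizer in (2) is $\varphi=K\int_0^xe^{-V}$, and $g=\mu K(\varphi-\kappa)$ for a constant $\kappa$. For $z\in X$ the function

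$$\varphi_z=\kappa+(\varphi-\kappa)e^{-z/2}$$

is admissible in (2), and

$$\mu e^{V+z}|\nabla\varphi_z|^2=\mu e^V\big|\nabla\varphi-\tfrac12(\varphi-\kappa)\nabla z\big|^2=P-g\,z_x+\tfrac14a|\nabla z|^2 .$$

Since $\langle P\rangle=\mu K$, an integration by parts gives

$$\mu K(V+z)\le\mu K(V)+\langle Pz\rangle+\tfrac14\langle a|\nabla z|^2\rangle .$$

As $w''\in X$, we also have $E(w+z)=E(w)+\langle Pz\rangle+\frac12\langle|\Delta z|^2\rangle$. It therefore suffices to show $\langle a|\nabla z|^2\rangle<2\langle|\Delta z|^2\rangle$ for $z\neq0$.

Expand $z=\sum_j\xi_j(x)Y_j(y)$ in orthonormal Neumann eigenfunctions of $S$, with eigenvalues $\nu_j\ge0$. By (7),

$$\int_\Omega q|\nabla z|^2=\sum_j\int_0^1q\,(\xi_j'^2+\nu_j\xi_j^2)\le\sum_j\int_0^1(\xi_j''^2+2\nu_j\xi_j'^2+\nu_j^2\xi_j^2)=\int_\Omega|\Delta z|^2 .$$

The claim follows from $a<2q$. ∎

Since the misfit is convex in $K$, a point that passes this test is also the unique global minimizer of every functional $H_\beta$ for which it is stationary. Our first application needs no restriction on the amplification.

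**Theorem 1.** *Let $V^*(1-x)=V^*(x)$, and let $V^*$ be nondecreasing on $[0,\frac12]$. Then every $A>1$ is rigid.*

*Proof.* Minimize in (3) over mirror symmetric planar designs. The weak form of (5) holds for even test functions by the multiplier rule and for odd ones by symmetry. As in Lemma 1, we obtain a symmetric planar stationary point with amplification $A$.

In the variable $s=x-\frac12$ put

$$g=\int_0^sP,\qquad \psi=\int_0^s\zeta=-w',\qquad q=g/\psi .$$

Then $q$ is even and bounded, and $-\psi''=g=q\psi$. On $(0,\frac12)$ the function $\psi$ is positive and concave. Hence, for $0<t<s$,

$$V(s)-V(t)\le-\int_t^s\psi\le-\psi(s)\frac{s^2-t^2}{2s}\le-\tfrac12\psi(s)(s-t).$$

It follows that $g/P=\int_0^se^{V(s)-V(t)}dt<2/\psi$, that is, $a<2q$.

It remains to verify (7). Since $\psi'(\frac12)=0$, Picone's identity gives

$$\int_0^{1/2}(h'^2-qh^2)=\int_0^{1/2}\psi^2\,\big|(h/\psi)'\big|^2\ge0\qquad\text{for }h\in H^1,\ h(0)=0. \tag{8}$$

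On $(0,\frac12)$ the function $q$ is nondecreasing, because $g/s$ is nondecreasing and $\psi/s$ is nonincreasing. Chebyshev's integral inequality and (8) with $h=s$ yield

$$\tfrac1{12}\int_0^{1/2}q\le\int_0^{1/2}q\,s^2\le\tfrac12,\qquad\text{so}\qquad\int_0^{1/2}q\le6 .$$

Split $\xi'$ into its odd and even parts, which decouple in the first inequality of (7). The odd part is covered by (8). The even part $h$ has mean zero on $(0,\frac12)$, so $\max h^2\le\frac16\int_0^{1/2}h'^2$, and the bound on $\int q$ applies.

Finally, $\xi^2\le(\frac14-s^2)\int\xi'^2$, and Chebyshev's inequality gives $\int_{-1/2}^{1/2}q\,(\frac14-s^2)\le\frac16\cdot12=2$. ∎

#### Pinholes

The weight $a$ is large when a poorly conducting layer lies between two much better conducting ones. We measure this by

$$\Theta=\max_{0\le x_1\le x_2\le x_3\le1}\ \frac{P(x_2)^2}{\max\{P(x_1),P(x_3)\}} .$$

Up to a power of $L$, this number decides the question. If it is large, it pays to connect the two good layers through a single hole.

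**Theorem 2.** *There is an absolute constant $M_1$ such that the following holds for every planar optimum with amplification $A>1$.*

*(i) If $\Theta<2\pi^2$, then $A$ is rigid.*

*(ii) If $\Theta\ge M_1L^9$, then $A$ is symmetry breaking.*

*Proof.* (i) Let $g=\int_{x_0}^xP$, where $x_0$ minimizes $P$. For $t$ between $x_0$ and $x$ we have $P(t)^2\le\Theta P(x)$. Thus $a\le\Theta$, and Proposition 1 applies with $q=\pi^2$.

(ii) Take a maximizing triple, and put $\varepsilon=\max\{P(x_1),P(x_3)\}$ and $K=K(V)$. By Lemma 1, for large $M_1$,

$$P(x_2)/\varepsilon=\Theta/P(x_2)\ge e^3L .$$

Since $|V'|\le L$, both $x_1$ and $x_3$ are at distance at least $3/L$ from $x_2$.

Let $\eta$ be the continuous function that rises linearly from $0$ to $1$ on $[x_1+\frac1L,x_1+\frac2L]$, falls linearly to $0$ on $[x_3-\frac2L,x_3-\frac1L]$, and is locally constant elsewhere. Then

$$\varrho:=\int_0^1\eta P\ge\frac{2P(x_2)}{eL}\ge2\varepsilon,\qquad\int_0^1\eta'^2P\le2e^2L\varepsilon . \tag{9}$$

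Put $R=e^L$, and assume that $S$ contains $\{|y|\le2R\}$. Fix a smooth cutoff $0\le\chi(y)\le1$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. The pinhole is

$$z=2L^2x(1-x)\chi(y)\in X .$$

On $\operatorname{supp}\eta\times\{|y|\le1\}$ we have $z\ge L$, and hence $Pe^{-z}\le\min P\le\varepsilon$.

We first estimate the gain in conductance. Let $\rho_1$ and $\rho_2$ be the uniform probability densities on $\{|y|<1\}$ and $\{R<|y|<2R\}$. Let $F(y)$ be the bounded radial field with $\nabla\cdot F=\rho_1-\rho_2$. It vanishes for $|y|\ge2R$ and satisfies $|F|\le\min\{|y|,|y|^{-1}\}$, so $\int|F|^2dy\lesssim L$. The current loop

$$i=\big(\eta\,(\rho_1-\rho_2),\,-\eta'F\big)$$

is divergence free and compactly supported in $\Omega$. By (9) and $\max P\le e^L\varepsilon$,

$$\int_\Omega Pe^{-z}\,i_1\le\varepsilon-\varrho\le-\frac\varrho2,\qquad\int_\Omega Pe^{-z}|i|^2\lesssim L^2\varepsilon .$$

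Let $j=K(\mathbf e_1+t\,i)$ with $t>0$. Every admissible $\varphi$ in (2) satisfies $\int_\Omega j\cdot\nabla\varphi=K|S|$ and $e^{V+z}|\nabla\varphi|^2\ge2j\cdot\nabla\varphi-e^{-V-z}|j|^2$. We multiply by $\mu$, integrate, and use $\int_\Omega Pe^{-z}\le\mu K|S|$ to obtain

$$\mu|S|\,\big(K(V+z)-K\big)\ge t\varrho-t^2\int_\Omega Pe^{-z}|i|^2 .$$

Optimizing in $t$ and using (9), we see that the left side is at least $D:=c\,\Theta/L^4$, with an absolute constant $c>0$.

We now trade this gain for a reduction of $w$. Put

$$\tilde w=(1-\tau)w+z,\qquad \tau=\frac1N\log\Big(1+\frac{D}{\mu K|S|}\Big).$$

Since $w\le N$, (4) gives $K(V^*+\tilde w)\ge K$. For large $|S|$ we have $\tau\le1$ and $\tau|S|\ge D/(2N\mu K)$.

The probability density $Ke^{-V}\le eL$ has at least half of its mass at distance at least $1/(4eL)$ from the contacts. Lemma 1 therefore yields $\int\zeta^2=\int Pw\gtrsim\mu KN/L$, and thus

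$$\tau|S|\int_0^1\zeta^2\gtrsim\Theta/L^5\ge M_1L^4 .$$

On the other hand,

$$2|S|\big(E(\tilde w)-E(w)\big)\le-\tau|S|\int_0^1\zeta^2+\int_\Omega\big(2\zeta|\Delta z|+|\Delta z|^2\big),$$

and the last integral is $\lesssim L^4$. For large $M_1$ we conclude $E(\tilde w)<E(w)$. Scaling $\tilde w$ down if necessary, we obtain a feasible design that is cheaper than every planar one. ∎

### 3.2 Asymptotic Behavior

For large designs Theorem 2(i) does not apply, because $\Theta\ge\max P\ge N$. The next lemma replaces it when the resistance is concentrated in layers at the contacts.

**Lemma 2.** *Let $w_n$ be planar stationary points for reference potentials $V_n^*$, and let $B_n\to\infty$. Suppose that*

$$(V_n-V_n(0))/B_n\to f\ge0,\qquad w_n/B_n\to\hat w\qquad\text{in }C^1([0,1]).$$

*Suppose further that $Z=\{f=0\}$ is $\{0\}$ or $\{0,1\}$, that $f'(k)\ne0$ and $|\hat w'(k)|\le|f'(k)|$ for $k\in Z$, and that*

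$$\min\{f(x_1),f(x_3)\}<2f(x_2)\qquad\text{for }x_1\le x_2\le x_3,\ x_2\notin Z. \tag{10}$$

*Then the amplification of $w_n$ is rigid for large $n$.*

Note that (10) holds whenever $f$ is concave.

*Proof.* We omit the index $n$. Let $x_0$ maximize $f$, and take $g=\int_{x_0}^xP$ in Proposition 1. Fix $0<\delta<\min\{\frac1{20},\operatorname{dist}(x_0,Z)\}$ such that $|f'|\ge\frac9{10}|f'(k)|$ in the layers $|x-k|<\delta$, $k\in Z$. Put $s_k=\frac45B|f'(k)|$. For large $n$, the potential increases away from $k$ with slope at least $s_k$ in the layer, and $|w'(k)|\le\frac43s_k$.

Let $t$ lie between $x$ and $x_0$ and outside the layers. By (10) and compactness, $f(x)-2f(t)$ is bounded above by a negative constant. Since $P(0)=O(B^3)$ by Lemma 1,

$$P(t)^2/P(x)=P(0)\,e^{B(f(x)-2f(t)+o(1))}\to0\qquad\text{uniformly.}$$

Define $g_0=\int_x^\delta P$ on $[0,\delta]$ and, if $1\in Z$, $g_1=\int_{1-\delta}^xP$ on $[1-\delta,1]$. Extend both by zero. Then $|g|\le\sum_kg_k+o(1)\sqrt P$, and the slope bound gives $g_k\le P/s_k$. Hence

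$$a\le\frac98\sum_{k\in Z}\frac{g_k}{s_k}+o(1)\qquad\text{uniformly.} \tag{11}$$

Put $b_k=\int g_k=\int_{|x-k|<\delta}|x-k|P$, with $b_1=0$ if $1\notin Z$, and let $\ell=b_0(1-x)+b_1x$. From (5) and $\delta<\frac1{20}$,

$$w'(0)=\frac16\int_0^1x(1-x)(2-x)P\ge\frac9{10}\Big(\frac{b_0}3+\frac{b_1}6\Big)=\frac9{10}\int_0^1(1-x)\ell .$$

Thus $s_0\ge\frac{27}{40}\int(1-x)\ell$, and likewise $s_1\ge\frac{27}{40}\int x\ell$ if $1\in Z$.

For $\xi\in H^2\cap H_0^1$ we have $\xi'(0)=-\int(1-x)\xi''$. The Cauchy–Schwarz inequality gives

$$\xi'(0)^2\le\int_0^1(1-x)\ell\ \int_0^1\frac{1-x}{\ell}\,\xi''^2,$$

and the same holds for $\xi'(1)$ with $x$ in place of $1-x$. Therefore

$$\sum_{k\in Z}\frac{b_k}{s_k}\,\xi'(k)^2\le\frac{40}{27}\int_0^1\xi''^2 . \tag{12}$$

The weights $g_k/s_k$ have bounded mass $b_k/s_k$. They concentrate at $k$, because $\int|x-k|\,g_k/s_k\le b_k/s_k^2\to0$. Moreover,

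$$|\xi'(x)^2-\xi'(k)^2|\le2|x-k|^{1/2}\int_0^1\xi''^2,\qquad \xi(x)^2\le|x-k|\int_0^1\xi'^2 .$$

With (11) and (12) we conclude, uniformly in $\xi$, that

$$\int_0^1a\,\xi'^2\le\Big(\frac53+o(1)\Big)\int_0^1\xi''^2,\qquad\int_0^1a\,\xi^2\le o(1)\int_0^1\xi'^2 .$$

Since $a>0$ a.e., Proposition 1 applies with $q=\frac47a$. ∎

#### Small and Large Amplification

We can now show that, for any reference, planarity can fail only in a compact range of amplifications.

**Theorem 3.** *(i) For every $V^*\in H^2(0,1)$, all $A>1$ sufficiently close to one are rigid.*

*(ii) There is an absolute constant $M_2$ such that, for every $V^*\in H^2(0,1)$, an amplification $A>1$ is rigid if*

$$A\,K(V^*)\ge M_2\,\big(1+\|V_x^*\|_\infty\big)\min\{e^{V^*(0)},e^{V^*(1)}\}. \tag{13}$$

*Proof.* (i) As $A\to1$, comparison with multiples of $x(1-x)$ shows that the planar optima tend to zero in $H^2$. By (6), $m\to0$. Hence $\Theta\to0$, and Theorem 2(i) applies.

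(ii) Otherwise there are references $V_n^*$ and non-rigid amplifications that satisfy (13) with $n$ in place of $M_2$. Let $w_n$ be corresponding planar optima. The last bound of Lemma 1, evaluated at the contacts, shows that $N_n/(1+\|(V_n^*)_x\|_\infty)\to\infty$.

Take $B_n=N_n$. By Lemma 1, a subsequence of $w_n/B_n$ converges in $C^1$ to a concave function $\hat w\ge x(1-x)/30$ that vanishes at the contacts. Lemma 2 applies with $f=\hat w$, a contradiction. ∎

#### Large Reference Potentials

Potentials are measured in units of the thermal voltage, so large reference potentials are of particular interest. We consider a family $V^*=V_B^*\in H^2(0,1)$ with

$$V_B^*/B\to v\quad\text{in }C^1([0,1])\quad\text{as }B\to\infty .$$

Problem (3) is invariant under reflection and under adding constants to $V^*$. We may therefore assume $V_B^*(0)=0=v(0)\le v(1)$. We start with diodes whose current is limited by an interior barrier.

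**Theorem 4.** *Let $\min v<0$ and fix $A>1$. Then $A$ is symmetry breaking for large $B$. Moreover, for each fixed $S$ containing a closed disc of radius $2$ and all sufficiently large $B$,*

$$\frac{\text{minimal cost in (3)}}{\text{cost of a planar optimum}}\le\gamma\,\frac{\log^2(A|S|)}{|S|\log^2A}, \tag{14}$$

*where $\gamma$ depends only on $v$.*

*Proof.* Choose $\kappa>0$ such that $x(1-x)>\kappa$ at all minimum points of $v$. The probability density $K(V^*)e^{-V^*}$ gives mass $1-o(1)$ to $\{x(1-x)>\kappa\}$. Hence, for fixed $T>1$, the design $w_T=\kappa^{-1}(\log T)\,x(1-x)$ has amplification at least $T-o(1)$.

Taking $T=2A$, we see that the planar optima $w$ are bounded in $H^2$. Thus $V/B\to v$ and $L=O(B)$. By (4) and Lemma 1, $\max P\ge\max w\ge\log A$. Choosing $x_1=0$, $x_3=1$ and a maximum point $x_2$ of $P$, we find

$$\Theta\ge(\log A)\,e^{B(|\min v|-o(1))},$$

and Theorem 2(ii) applies.

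For (14), take $T=A|S|$ and the design $w_T(x)\chi(y)$, with $\chi$ as before. By (4) its amplification is at least $\pi(T-o(1))/|S|>A$, and its cost is $\lesssim\kappa^{-2}(\log T)^2/|S|$. Every feasible planar design costs at least $\frac12\|w\|_\infty^2\ge\frac12\log^2A$. ∎

If the current is limited by a contact, the design has the same order of magnitude as the reference and changes its shape. Define

$$v_A=v+\tfrac12(A-1)\,v'(0)\,x(1-x)(2-x),\qquad \sigma(A)=\sup_{0<x_1\le x_2\le x_3\le1}\frac{\min\{v_A(x_1),v_A(x_3)\}}{v_A(x_2)} .$$

Thus $\sigma(A)>2$ means that $v_A$ has a valley whose floor lies below half the height of the lower rim, with heights measured from the limiting contact.

**Theorem 5.** *Let $v>0$ on $(0,1]$ and $v'(0)>0$.*

*(i) A fixed $A>1$ with $\sigma(A)<2$ is rigid for large $B$.*

*(ii) A fixed $A>1$ with $\sigma(A)>2$ is symmetry breaking for large $B$.*

*(iii) If $v$ is concave, there is $B_0$ such that all $A>1$ are rigid for all $B\ge B_0$.*

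*Proof.* Fix $A$ and let $w$ be a planar optimum. We first show that $V/B\to v_A$ in $C^1$.

For some $c>0$ and large $B$ we have $V\ge V^*\ge cBx$. The substitution $x=t/B$ and dominated convergence give $K(V^*)/B\to v'(0)$. Since $V\ge Nx(1-x)/30$, we have $N\lesssim K(V)=AK(V^*)=O(B)$. By Lemma 1, $w/B$ is bounded in $C^2$. Let $\hat w$ be the $C^1$ limit of a subsequence. The same substitution gives $K(V)/B\to v'(0)+\hat w'(0)$, and hence

$$\hat w'(0)=(A-1)v'(0).$$

Next, (5) yields

$$\zeta(x)=(1-x)\int_0^1tP\,dt-\int_x^1(t-x)P\,dt .$$

Since $P(t)\le O(B^3)e^{-cBt}$, the last integral tends to zero for each $x>0$. As $\zeta/B$ is bounded, $\hat w''$ is a multiple of $1-x$. Together with $\hat w(0)=\hat w(1)=0$ and the value of $\hat w'(0)$, this identifies $\hat w=v_A-v$. The whole family therefore converges.

(i) Lemma 2 applies along every sequence $B\to\infty$, with $f=v_A$ and $Z=\{0\}$.

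(ii) There is a triple with $d:=\min\{v_A(x_1),v_A(x_3)\}-2v_A(x_2)>0$. Since $P(0)=\max P\ge N\ge\log A$, we obtain $\Theta\ge(\log A)\,e^{B(d-o(1))}$. As $L=O(B)$, Theorem 2(ii) applies.

(iii) Otherwise there are $B\to\infty$ and non-rigid amplifications $A_B$, with planar optima $w$. Along a subsequence, $B/(B+N)\to\theta\in[0,1]$ and $w/(B+N)\to\hat w$ in $C^1$, where $\hat w$ is concave and $\hat w\ge(1-\theta)x(1-x)/30$. The function $f=\theta v+\hat w$ is concave and positive in $(0,1)$, with $f'(0)>0$ and $f'(0)\ge\hat w'(0)$. It vanishes at $1$ only if $\theta=0$, and then $f=\hat w$. Lemma 2 with the scale $B+N$ gives a contradiction. ∎

## 4 Examples and Remaining Cases

For a uniformly doped resistor with neutral contacts, the reference potential is linear. Theorem 5(iii) shows that, above an absolute threshold for the scaled bias, the one-dimensional computation gives the unique three-dimensional optimum for every amplification and every cross-section.

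For a diode with a high interior barrier, the 50% amplification considered in [BHP07] is already symmetry breaking. By (14), the best planar design can cost an arbitrarily large multiple of the optimum.

Finally, let $V^*=B(x+5x^{40})$, which is strictly increasing. For $1<A\le3$ the function $v_A$ is increasing, so $\sigma(A)=1$. For $A=31$ we have

$$v_A(0.4)>6,\qquad v_A(0.9)<2.5,\qquad v_A(1)=6,$$

so $\sigma(31)>2.4$. Thus, for large $B$, the amplification $3$ is rigid, the amplification $31$ is symmetry breaking, and all $A\ge202M_2$ are rigid again by (13). Here the planar optimization itself creates the valley that makes a pinhole profitable. Since $K(V^*)\sim B$ and $\|V_x^*\|_\infty=201B$, the example also shows that the linear dependence on the field in (13) cannot be replaced by a sublinear one.

We have not decided the borderline case $\sigma(A)=2$, nor general shapes $v\ge0$ with a second zero or with $v'(0)=0$. The proof of Theorem 2(ii) uses two lateral dimensions and exponentially wide cross-sections, and it does not determine the smallest width at which planarity fails. All results concern the charge penalty. We make no claim about the doping penalty of [HP02].
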